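\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mes}{mes}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ts}[1]{\mathsf{#1}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\X}{\ts X}
\newcommand{\Y}{\ts Y}
\newcommand{\hS}{\widehat{\ts S}}
\newcommand{\W}{\mb W}
\newcommand{\bW}{\overline{\mb W}}
\newcommand{\bb}{\mb b}
\newcommand{\be}{\mb e}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\bO}{\bm\Omega}
\newcommand{\D}[1]{\overline{\mathcal D_{#1}}}
\newcommand{\cZ}{\mathcal Z}
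\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{Low-rank signal estimation in unknown autoregressive noise:\\ Minimax risk bounds and one estimator for all weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal of length $N$ and rank at most $r$ is observed in stationary Gaussian autoregressive noise of order at most $p$. The squared error is weighted by the inverse covariance matrix of the noise. If this matrix is known, weighted least squares has risk $O(r\log N)$. We show that if it is unknown, the minimax risk is governed by the \emph{product} of the two orders. For $2\le r<N/2$ and $1\le p\le N/2$, it lies between constant multiples of $\min\{N,rp/\log N\}$ and $\min\{N,rp\log^2N\}$. The first expression is the exact order if $N^\beta\le p\le r$ with a fixed $\beta>0$. The worst case is taken over all roots and amplitudes of the signal and all stationary autoregressions, including those with roots close to the unit circle. The general upper bound follows from a deterministic inequality which one estimate satisfies for all autoregressive weights at once, and which can be met to any accuracy in polynomial time. For $p\ge2$, every estimator whose output has rank at most $r$ has infinite worst-case risk.
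\end{abstract}

\section{Introduction}
Suppose that we observe a time series
\[
\X=\ts S+\bm\epsilon\in\R^N,
\]
where $\ts S$ is a signal and $\bm\epsilon$ is centered Gaussian noise with covariance matrix $\bS$. A series $\Y$ is governed by the generalized linear recurrence relation (GLRR) with coefficients $\mb a=(a_0,\dots,a_r)^{\rm T}\ne\mb 0$ if $\sum_ja_jy_{n+j}=0$ for $1\le n\le N-r$. Such series form an $r$-dimensional space $\cZ(\mb a)$. The signal is assumed to lie in $\D r=\bigcup_{\mb a}\cZ(\mb a)$, the set of series of rank at most $r$. This is the usual model for sums of damped sinusoids with polynomial amplitudes.

Put $\W=\bS^{-1}$ and $\|\Y\|_\W^2=\Y^{\rm T}\W\Y$. The maximum likelihood estimate solves the weighted least-squares problem
\begin{equation}\label{eq:wls}
\Y^\star=\argmin_{\Y\in\D r}\|\X-\Y\|_\W .
\end{equation}
Zvonarev and Golyandina \cite{ZG} constructed a modified Gauss--Newton method for \eqref{eq:wls}. Its main gain in speed occurs for autoregressive noise, and its main gain in stability occurs for multiple roots on the unit circle. The matrix $\W$ is an input of their method. In applications the noise coefficients are seldom known, and there is only one series from which to learn them. We ask how much of the accuracy of \eqref{eq:wls} can be kept in this situation.

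Let $\mathcal A_p$ be the set of $N\times N$ covariance matrices of stationary autoregressions of order at most $p$. We study the minimax risk
\begin{equation}\label{eq:risk}
\cR(N,r,p)=\inf_{\hS}\ \sup_{\ts S\in\D r,\ \bS\in\mathcal A_p}\E\|\hS(\X)-\ts S\|^2_{\bS^{-1}},
\end{equation}
where the estimator may depend on $r$ and $p$, but not on $\bS$. Throughout the paper, $1\le r<N/2$ and $1\le p\le N/2$. The trivial estimator $\hS=\X$ has risk $N$. With known $\bS$, the estimator \eqref{eq:wls} has risk $O(r\log N)$; see Remark~\ref{rem:known}.

\textbf{Known approaches.}
The classical approach is to fit the signal and the autoregression together by maximum likelihood \cite{KN}. For a fixed number of sinusoids in a fixed stationary noise, this attains the Cram\'er--Rao bound as $N\to\infty$, and so does unweighted least squares \cite{SN,SJL}. These results continue the theory of Grenander and Rosenblatt \cite{GR}. They suggest that unknown weights cost almost nothing, and a count of parameters suggests a risk of about $r+p$. However, they are not uniform in the roots or in the orders.

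Bounds that are uniform over the roots of the signal have been obtained for white noise by adaptive filtering \cite{OHJN}. The closest result to ours is that of Ostrovskii \cite{O}. For complex white noise, he gives a tractable estimator whose squared error is of order $r$ up to logarithms. It can be applied after whitening if the autoregression is known. We are not aware of earlier nontrivial upper bounds for \eqref{eq:risk}, or of lower bounds that involve $p$.

\textbf{The proposed approach.}
We prove that the count of parameters gives the wrong answer. For $r\ge2$,
\[
c\min\Big\{N,\ r+p+\frac{rp}{\log N}\Big\}\le\cR(N,r,p)\le C\min\{N,\ rp\log^2N\},
\]
and the left side is the exact order if $N^\beta\le p\le r$ with a fixed $\beta>0$ (Theorem~\ref{th:main}). For example, take $r=p=\lceil\sqrt{N\log N}\rceil$. With known weights the risk is $O(\sqrt N\log^{3/2}N)$. With unknown weights, no estimator improves on the raw data by more than a constant factor in the worst case.

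Our estimator does not estimate the weights. It produces one series that is accurate after \emph{every} filter of length $p+1$, with an error controlled by the filtered noise (Theorem~\ref{th:universal}). This inequality is deterministic. It involves no separation of roots, no bound on amplitudes and no condition number. The construction has two steps. The first selects a common signal subspace for all filtered trajectory matrices. The second replaces diagonal averaging by an operation that almost commutes with all the filters.

The output is allowed to have rank greater than $r$, and this is necessary. For $p\ge2$, every estimator with values in $\D r$ has infinite worst-case risk (Theorem~\ref{th:proper}). In particular, this holds for \eqref{eq:wls} with any data-dependent choice of $\W$.

\textbf{Comments on the risk.}
The loss in \eqref{eq:risk} is measured in the norm of problem \eqref{eq:wls}. It is twice the Kullback--Leibler divergence caused by replacing $\ts S$ with $\hS$. Our lower bounds concern this loss, and not the Euclidean error. They use autoregressions with roots close to the unit circle, so they do not contradict the asymptotic results for a fixed noise.

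\textbf{Structure of the paper.}
Section~\ref{sec:prelim} collects properties of low-rank series and autoregressive weights. The estimator is constructed in Section~\ref{sec:est}, and Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:comp} compares known and unknown weights and gives the exact orders. Section~\ref{sec:concl} is a summary. The appendices contain the longer proofs and the computational details.

\textbf{Main notation.}
The letters $c,C$ denote positive absolute constants that may change from line to line, and logarithms are natural. The trajectory matrix $T_L(\Y)$ has $L$ rows and entries $y_{i+k-1}$. The restriction of $\Y$ to an index set $I$ is $\Y_I$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The norm $\|\mb A\|_{(k)}$ is the square root of the sum of the $k$ largest squared singular values of $\mb A$. By Ky Fan's principle,
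\begin{equation}\label{eq:kf}
\|\mb A\|_{(k)}^2=\max\{\tr(\mb A\mb B\mb A^{\rm T}):\ 0\preceq\mb B\preceq\mb I,\ \tr\mb B\le k\}.
\end{equation}
The space $\cV_{M,p}$ consists of the vectors in $\R^M$ whose first $p$ and last $p$ entries vanish. Finally, $\mes$ is the normalized Lebesgue measure on the unit circle.

\section{Low-rank series and autoregressive weights}\label{sec:prelim}
\subsection{Filters and recurrence relations}
For $\bb=(b_0,\dots,b_p)^{\rm T}$, put
\[
g_\bb(z)=\sum_jb_jz^j,\qquad(\bb\star\Y)_n=\sum_jb_jy_{n+j},\quad 1\le n\le N-p.
\]
On a matrix, $\bb\star{}$ acts column by column. Filtering preserves any GLRR. Hence, if $\ts S\in\D r$, all trajectory matrices of all segments of $\bb\star\ts S$ have rank at most $r$. The set $\D r$ is a closed cone, and $\D r+\D{r'}\subset\D{r+r'}$, since characteristic polynomials can be multiplied.

The elements of $\mathcal A_p$ are the matrices
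\begin{equation}\label{eq:spec}
\bS=\int_{-\pi}^{\pi}\frac{\mb u_\omega\mb u_\omega^*}{w(\omega)}\,\frac{d\omega}{2\pi},\qquad\mb u_\omega=(e^{\ii n\omega})_{n=1}^N,
\end{equation}
where $w$ is a positive even trigonometric polynomial of degree at most $p$. We can write $w(\omega)=|g_\bb(e^{\ii\omega})|^2$, where $\bb$ is real and $g_\bb$ has $p$ roots in the open unit disc. We call such $\bb$ a \emph{whitening filter}. The vector $\bb\star\bm\epsilon$ is standard normal and independent of $\epsilon_1,\dots,\epsilon_p$. If $\bm\Gamma$ is the covariance matrix of these $p$ values, then
\begin{equation}\label{eq:norm}
\|\Y\|_\W^2=\|\Y_{\{1,\dots,p\}}\|^2_{\bm\Gamma^{-1}}+\|\bb\star\Y\|^2 .
\end{equation}

\subsection{Circulant extension}\label{sec:circ}
As in \cite[Section 4]{ZG}, extend the filter $\bb$ cyclically to an $N\times N$ circulant matrix $\mb C(\bb)$. Identify a series with its unitary Fourier transform $\Y(z)=N^{-1/2}\sum_ny_nz^{-n}$ on the grid $\{z:z^N=1\}$. Then $\mb C(\bb)$ is multiplication by $g_\bb$. By \eqref{eq:norm},
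\begin{equation}\label{eq:diag}
\|\Y\|_\W^2=\|\mb C(\bb)\Y\|^2=\sum_{z^N=1}|g_\bb(z)|^2|\Y(z)|^2\qquad\text{for }\Y\in\cV_{N,p}.
\end{equation}
A series is governed by a GLRR $\mb a$ of order $q$ exactly when $\mb C(\mb a)\Y$ is supported on the last $q$ entries. This means that $g_{\mb a}\Y$ agrees on the grid with a real polynomial of degree less than $q$. Let $h$ be a ratio of real polynomials of degree at most $q'$, with denominator nonzero on the grid, and let $q+q'<N$. It follows that
\begin{equation}\label{eq:mult}
\Y\in\D q\quad\Longrightarrow\quad h\Y\in\D{q+q'} .
\end{equation}

\subsection{Size of the set of low-rank series}
The next lemma is a standard consequence of Warren's bound on sign patterns.

\begin{lemma}\label{lem:net}
Let $1\le q<N$ and $\mb A\in\R^{N\times N}$. The intersection of $\mb A\D q$ with the unit ball has an $N^{-3}$-net with at most $N^{Cq}$ points.
\end{lemma}
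\begin{proof}
The space $\cZ(\mb a)$ depends continuously on $\mb a\neq\mb 0$, so the series with $a_q=-1$ are dense in $\D q$. Their entries are polynomials of degree at most $N$ in $q$ coefficients and $q$ initial values. Cut $[-1,1]^N$ into cubes of side $N^{-4}$. The cube that contains $\mb A\Y$ is determined by the signs of $O(N^5)$ polynomials in these $2q$ variables. Any $M\ge\nu$ real polynomials of degree at most $d$ in $\nu$ variables have at most $(CdM/\nu)^\nu$ sign patterns, zeros included \cite{Warren,PR}. Hence $N^{Cq}$ closed cubes cover the set.
\end{proof}

\begin{remark}\label{rem:known}
Let $\W=\bS^{-1}$ be known. Expanding $\|\X-\Y^\star\|^2_\W\le\|\bm\epsilon\|^2_\W$ shows that $\|\Y^\star-\ts S\|_\W$ is at most twice the supremum of $\langle\W^{1/2}\bm\epsilon,\mb v\rangle$ over unit vectors $\mb v\in\W^{1/2}\D{2r}$. By Lemma~\ref{lem:net} and a union bound, $\E\|\Y^\star-\ts S\|_\W^2\le Cr\log N$ for every $\bS$.
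\end{remark}

\subsection{Trajectory matrices on several scales}
A single trajectory matrix gives too little weight to the ends of the series. We therefore use shrinking blocks near the ends, as is done for white noise in \cite{O}.

Let $n=N-p$, and let $\ell$ be the largest power of two with $2\ell\le n+1$. A block $s$ consists of an interval $I_s\subset\{1,\dots,n\}$, a window length $L_s$ and a coefficient $\alpha_s$. The main block is the whole interval, with $L_s=\ell$ and $\alpha_s=1$. For each $L=1,2,4,\dots,\ell/2$ there are two more blocks, the first and the last $2L-1$ indices, with $L_s=L$ and $\alpha_s=1/2$. For $\mb y\in\R^n$, put
\[
\cH_s(\mb y)=(\alpha_s/L_s)^{1/2}\,T_{L_s}(\mb y_{I_s}),\qquad\cN_k(\mb y)=\Big(\sum_s\|\cH_s(\mb y)\|_{(k)}^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:scales}
We have $\sum_s\cH_s^*\cH_s=\mb I$. Consequently, $\cN_k$ is a norm, $\cN_k(\mb y)\le\|\mb y\|$, and
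\begin{equation}\label{eq:contr}
\Big\|\sum_s\cH_s^*\mb A_s\Big\|^2\le\sum_s\|\mb A_s\|_{\rm F}^2
\end{equation}
for all matrices $\mb A_s$ of the appropriate sizes. If $\be$ is standard normal, then $\E\,\cN_k(\be)^2\le Ck\log^2N$.
\end{lemma}
\begin{proof}
Each $\cH_s^*\cH_s$ is diagonal. Put $\chi_L(x)=\min\{x/L,1\}$. At position $x$, the left block with window $L$ contributes $\chi_L(x)-\chi_{2L}(x)$. Thus the left blocks give $1-\chi_\ell(x)$ in total, and the right blocks give $1-\chi_\ell(n+1-x)$. The main block gives $\chi_\ell(x)+\chi_\ell(n+1-x)-1$. The sum is $1$.

A block has length $\nu\le4L_s$. Up to the order of rows, its trajectory matrix is a submatrix of a circulant of order $\nu$. For the series $\be$, the eigenvalues of this circulant are centered complex Gaussian variables with variance $\nu$. Hence $\E\|\cH_s(\be)\|^2\le C\log N$, and there are $O(\log N)$ blocks.
\end{proof}

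\section{One estimator for all weights}\label{sec:est}
In this section, $m=r(p+1)$.

\subsection{A common signal subspace}
Consider a linear family of matrices $\mb H(\bb)=\sum_{j=0}^pb_j\mb H_j\in\R^{L\times K}$. Some of its members are close to matrices of rank $r$, and we do not know which. The next lemma removes the large part of all such members with one projector.

\begin{lemma}\label{lem:proj}
For every $\varepsilon\ge0$ there is an orthogonal projector $\mb P\in\R^{K\times K}$ of rank at most $4m$ such that
\[
r\|\mb H(\bb)(\mb I-\mb P)\|^2\le8\|\mb E\|_{(m)}^2+2\varepsilon\|\bb\|^2
\]
for all $\bb$ and all $\mb E$ with $\rank(\mb H(\bb)-\mb E)\le r$.
\end{lemma}

The proof uses a matrix version of the M-estimators of scatter of Maronna and Tyler \cite{Maronna,Tyler}; their relation to operator scaling is explained in \cite{FM}. For diagonal matrices the statement is akin to outlier removal for point sets \cite{DV,AHY}.

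\begin{proof}
The projectors of rank at most $4m$ form a compact set, so it suffices to treat $\varepsilon>0$. Put $\psi(x)=\min\{(x-1)_+,1\}$, $u(x)=\psi(x)/x$ with $u(0)=0$, and $\rho(x)=\int_0^xu$. Then $0\le u\le\psi\le1$. For a positive definite matrix $\bO$ of order $p+1$, define
\begin{equation}\label{eq:F}
\mb M=\sum_{j,k}\Omega_{jk}\mb H_j^{\rm T}\mb H_k,\qquad F(\bO)=\tr\rho(\mb M)+\varepsilon\tr\bO-3r\log\det\bO .
\end{equation}
Let $\mb B=u(\mb M)$ and $G_{jk}=\tr(\mb B\mb H_j^{\rm T}\mb H_k)$. The gradient of $F$ is $\mb G+\varepsilon\mb I-3r\bO^{-1}$. Since $F$ tends to infinity at the boundary of the cone and at infinity, it has a minimizer. We only need a matrix $\bO$ with
\begin{equation}\label{eq:stat}
2r\bO^{-1}\preceq\mb G+\varepsilon\mb I\preceq4r\bO^{-1}.
\end{equation}
Let $\mb P$ be the spectral projector of $\mb M$ for the interval $[2,\infty)$. Both $\rank\mb P$ and $\tr\mb B$ are at most $\tr\psi(\mb M)=\tr(\mb G\bO)\le4m$.

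Fix $\bb$ and $\mb E$, and put $\nu=\bb^{\rm T}\bO^{-1}\bb$. Then $\bb\bb^{\rm T}\preceq\nu\bO$, and therefore $\mb H(\bb)^{\rm T}\mb H(\bb)\preceq\nu\mb M$. This gives
\[
\|\mb H(\bb)(\mb I-\mb P)\|^2\le2\nu,\qquad\|\mb H(\bb)\mb B^{1/2}\|^2\le\nu\|\psi(\mb M)\|\le\nu .
\]
By \eqref{eq:stat}, the Eckart--Young theorem and \eqref{eq:kf},
\[
2r\nu-\varepsilon\|\bb\|^2\le\bb^{\rm T}\mb G\bb=\|\mb H(\bb)\mb B^{1/2}\|_{\rm F}^2\le r\nu+\|\mb E\mb B^{1/2}\|_{\rm F}^2\le r\nu+4\|\mb E\|_{(m)}^2 .
\]
Thus $r\nu\le4\|\mb E\|_{(m)}^2+\varepsilon\|\bb\|^2$, which proves the lemma.
\end{proof}

\subsection{Returning from matrices to a series}
The usual way to turn a matrix into a series is diagonal averaging. It does not commute with filtering, and an ill-conditioned weight matrix can magnify the discrepancy without bound. The following lemma provides a replacement.

\begin{lemma}\label{lem:hank}
For each block $s$, let $\mb Z_s$ be a matrix with $L_s+p$ rows and as many columns as $\cH_s(\mb y)$. There is a series $\ts R\in\cV_{N,p}$ such that
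\[
\Big\|\bb\star\ts R-\sum_s\cH_s^*(\bb\star\mb Z_s)\Big\|^2\le\sum_s\|\bb\star\mb Z_s\|_{(2p)}^2\qquad\text{for all }\bb\in\R^{p+1}.
\]
\end{lemma}
\begin{proof}
Let $\ts R\in\cV_{N,p}$, and let $\bm\Lambda=(\bm\Lambda_s)$ satisfy $0\preceq\bm\Lambda_s\preceq\mb I$ and $\tr\bm\Lambda_s\le2p$. Define a symmetric matrix $\mb Q=\mb Q(\ts R,\bm\Lambda)$ by
\begin{equation}\label{eq:Q}
\bb^{\rm T}\mb Q\bb=\Big\|\bb\star\ts R-\sum_s\cH_s^*(\bb\star\mb Z_s)\Big\|^2-\sum_s\tr\big((\bb\star\mb Z_s)\bm\Lambda_s(\bb\star\mb Z_s)^{\rm T}\big).
\end{equation}
By \eqref{eq:kf}, it suffices to achieve $\lambda_{\max}(\mb Q)\le0$. This eigenvalue is the maximum of $\tr(\bO\mb Q)$ over the compact convex set $\{\bO\succeq0,\ \tr\bO=1\}$. The function $\tr(\bO\mb Q)$ is linear in $\bO$ and convex in $(\ts R,\bm\Lambda)$. The infimum of $\lambda_{\max}(\mb Q)$ is attained, because $\|\bb\star\ts R\|=\|\ts R\|$ for $\bb=(1,0,\dots,0)^{\rm T}$. By the minimax theorem \cite{Sion}, it remains to achieve $\tr(\bO\mb Q)\le0$ for each fixed $\bO=\sum_j\bb_j\bb_j^{\rm T}$.

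Fix a block, and let $\mb F$ map $\mb z\in\R^{L_s+p}$ to the stacked vector $(\bb_j\star\mb z)_j$. The space $\mb F\cV_{L_s+p,p}$ has codimension at most $2p$ in the range of $\mb F$. Project the columns of $\mb F\mb Z_s$ orthogonally onto this space. Write the result as $\mb F\mb Z_s^0$, where the columns of $\mb Z_s^0$ lie in $\cV_{L_s+p,p}$. The difference $\mb F(\mb Z_s-\mb Z_s^0)$ is obtained from $\mb F\mb Z_s$ by an orthogonal projector of rank at most $2p$. Hence, for some admissible $\bm\Lambda_s$,
\begin{equation}\label{eq:cut}
\sum_j\|\bb_j\star(\mb Z_s-\mb Z_s^0)\|_{\rm F}^2\le\|\mb F\mb Z_s\|_{(2p)}^2=\sum_j\tr\big((\bb_j\star\mb Z_s)\bm\Lambda_s(\bb_j\star\mb Z_s)^{\rm T}\big).
\end{equation}
Insert the $k$-th column of $(\alpha_s/L_s)^{1/2}\mb Z_s^0$ into a zero series of length $N$, starting at position $\min I_s+k-1$. Let $\ts R$ be the sum of these series over $k$ and $s$. Each column has $p$ zeros at both ends, so $\ts R\in\cV_{N,p}$ and insertion commutes with filtering. Thus $\bb\star\ts R=\sum_s\cH_s^*(\bb\star\mb Z_s^0)$. Now \eqref{eq:contr} and \eqref{eq:cut} give $\tr(\bO\mb Q)\le0$.
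\end{proof}

\subsection{The algorithm and its error}
Let $I_s^+$ be the interval $I_s$ extended by $p$ indices to the right.

\begin{algorithm}[ht]
\caption{Signal estimation without a weight matrix}\label{alg}
\textbf{Input}: $\X\in\R^N$ and the orders $r$, $p$.
\begin{algorithmic}[1]
\State For each block $s$, find the projector $\mb P_s$ of Lemma~\ref{lem:proj} for the family $\bb\mapsto\cH_s(\bb\star\X)$.
\State Put $\mb Z_s=(\alpha_s/L_s)^{1/2}\,T_{L_s+p}(\X_{I_s^+})(\mb I-\mb P_s)$.
\State Find the series $\ts R$ of Lemma~\ref{lem:hank} by minimizing the convex function $\lambda_{\max}(\mb Q(\ts R,\bm\Lambda))$.
\State \Return $\hS=\X-\ts R$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:universal}
For every $\X\in\R^N$, the output of Algorithm~\ref{alg}, with $\varepsilon=0$ in Lemma~\ref{lem:proj}, agrees with $\X$ in the first $p$ and last $p$ entries and satisfies
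\begin{equation}\label{eq:universal}
\|\bb\star(\hS-\ts S)\|\le10\,\cN_{r(p+1)}\big(\bb\star(\X-\ts S)\big)\qquad\text{for all }\bb\in\R^{p+1},\ \ts S\in\D r .
\end{equation}
For $0<\zeta<1$, a series with the same properties, except for an additional term $\zeta\|\bb\|\|\X\|$ on the right of \eqref{eq:universal}, can be computed with $\mathrm{poly}(N,\log(1/\zeta))$ arithmetic operations and symmetric eigendecompositions.
\end{theorem}
\begin{proof}
Fix $\bb$ and $\ts S$. Put $\mb y=\bb\star(\X-\ts S)$, $\mb E_s=\cH_s(\mb y)$ and $\mb U_s=\cH_s(\bb\star\ts S)(\mb I-\mb P_s)$. Then
\[
\bb\star\mb Z_s=\mb U_s+\mb E_s(\mb I-\mb P_s),\qquad\rank\mb U_s\le r.
\]
Lemma~\ref{lem:proj} gives $\|\bb\star\mb Z_s\|_{(r)}\le\sqrt8\|\mb E_s\|_{(m)}$. Therefore $\|\mb U_s\|_{\rm F}=\|\mb U_s\|_{(r)}\le(1+\sqrt8)\|\mb E_s\|_{(m)}$. Since $\rank\mb P_s\le4m$ and $2p\le2m$, we obtain
\begin{align*}
\|\mb E_s-\bb\star\mb Z_s\|_{\rm F}^2&=\|\mb E_s\mb P_s\|_{\rm F}^2+\|\mb U_s\|_{\rm F}^2\le19\|\mb E_s\|_{(m)}^2,\\
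\|\bb\star\mb Z_s\|_{(2p)}&\le(1+\sqrt8+\sqrt2)\|\mb E_s\|_{(m)} .
\end{align*}
Now $\bb\star(\hS-\ts S)=\mb y-\bb\star\ts R$ and $\mb y=\sum_s\cH_s^*\mb E_s$. By \eqref{eq:contr} and Lemma~\ref{lem:hank},
\[
\|\mb y-\bb\star\ts R\|\le(\sqrt{19}+1+\sqrt8+\sqrt2)\,\cN_m(\mb y)\le10\,\cN_m(\mb y).
\]
The computational statement is proved in Appendix~\ref{app:alg}.
\end{proof}

The conditions imposed on our estimates, here and in Appendix~\ref{app:refined}, are semialgebraic. The estimates can therefore be chosen as semialgebraic, hence measurable, functions of $\X$ \cite[Chapter 6]{vdD}.

\begin{corollary}\label{cor:upper}
For every $\ts S\in\R^N$ and $\bS\in\mathcal A_p$, with $\W=\bS^{-1}$, the exact output of Algorithm~\ref{alg} satisfies
\[
\E\|\hS-\ts S\|_\W^2\le C\Big(\min_{\Y\in\D r}\|\ts S-\Y\|_\W^2+rp\log^2N\Big).
\]
\end{corollary}
\begin{proof}
Apply \eqref{eq:norm} to $\hS-\ts S$. The first term has mean $p$. For the whitening filter $\bb$ and any $\Y\in\D r$, inequality \eqref{eq:universal} gives
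\[
\|\bb\star(\hS-\ts S)\|\le11\|\bb\star(\ts S-\Y)\|+10\,\cN_m(\bb\star\bm\epsilon).
\]
It remains to use Lemma~\ref{lem:scales}.
\end{proof}

\section{Lower bounds}\label{sec:lower}
\begin{theorem}\label{th:lower}
If $r\ge2$, then $\cR(N,r,p)\ge c\min\{N,\ r+p+rp/\log N\}$.
\end{theorem}

\begin{theorem}\label{th:proper}
If $p\ge2$, then every estimator with values in $\D r$ satisfies
\[
\sup_{\ts S\in\D r,\ \bS\in\mathcal A_p}\E\|\hS-\ts S\|^2_{\bS^{-1}}=\infty .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}. Let us explain where the product comes from. An autoregression of order $p$ can have about $p/\log N$ very sharp spectral peaks. A signal of rank $r$ can imitate the top of any one peak, over about $r$ Fourier frequencies. The data do not show which peak, if any, contains the signal. Removing the top of that peak is very costly in the weighted norm. An estimator must therefore keep the tops of all peaks, and with them about $rp/\log N$ noise coordinates.

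The next lemma makes this argument precise. Let $\bS_0,\dots,\bS_J\in\mathcal A_p$ with $\bS_j\preceq\bS_0$. Put $\W_j=\bS_j^{-1}$ and $\bW=J^{-1}\sum_{j=1}^J\W_j$. For $1\le j\le J$, let $\cZ_j\subset\D r$ be a linear space of dimension at most $r$.

Take $\X\sim N(\mb 0,\bS_0)$. For each $j$ we can write $\X=\ts V_j+\bm\epsilon_j$ with independent $\ts V_j\sim N(\mb 0,\bS_0-\bS_j)$ and $\bm\epsilon_j\sim N(\mb 0,\bS_j)$, by drawing $\ts V_j$ conditionally on $\X$. Let $\ts S_j$ be the $\W_j$-orthogonal projection of $\ts V_j$ onto $\cZ_j$. Assume that
\begin{equation}\label{eq:theta}
\theta_j:=\E\|\ts V_j-\ts S_j\|^2_{\W_j}\le(10J)^{-2},\qquad1\le j\le J.
\end{equation}

\begin{lemma}\label{lem:bayes}
Let \eqref{eq:theta} hold.
\begin{enumerate}
\item Suppose that $\hS$ has risk at most $R\in(0,\infty)$ at every pair $(\ts S,\bS_j)$ with $\ts S\in\cZ_j$, $1\le j\le J$. Then, with probability at least $0.9$,
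\[
J^{-1}\sum_j\|\hS(\X)-\ts S_j\|^2_{\W_j}\le20R .
\]
\item If $\|\Y\|_{\bW}^2\ge2\|\Y\|_{\W_0}^2$ on a space of dimension $D$, then $\cR(N,r,p)\ge cD$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:bayes}.
\end{proof}

\section{Comparison of known and unknown weights}\label{sec:comp}
Corollary~\ref{cor:upper} and Theorem~\ref{th:lower} differ by a factor of order at most $\log^3N$. A second estimator closes this gap in two ranges. It uses the circulant extension of Section~\ref{sec:circ}, and we do not claim that it is computable in polynomial time.

\begin{theorem}\label{th:refined}
We have
\[
\cR(N,r,p)\le C\Big(\frac{p(r+p)\log N}{\log^2(2p)}+p\log^2N\Big).
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:refined}.
\end{proof}

\begin{theorem}\label{th:main}
Let $2\le r<N/2$ and $1\le p\le N/2$, and fix $0<\beta<1$.
\begin{enumerate}
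\item $c\min\{N,\ r+p+rp/\log N\}\le\cR(N,r,p)\le C\min\{N,\ rp\log^2N\}$.
\item If $N^\beta\le p\le r$, then $\cR(N,r,p)=\Theta(\min\{N,\ rp/\log N\})$, with constants depending only on $\beta$.
\item If $\log N\le r\le N^{1-\beta}$, then $\cR(N,r,p)=\Theta(r\log N)$, with constants depending only on $p$ and $\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts 1 and 2 and the upper bound in part 3 follow from Corollary~\ref{cor:upper}, Theorems~\ref{th:lower} and \ref{th:refined}, and the bound $\cR\le N$. For the lower bound in part 3, take white noise and sums of $k=\lfloor r/2\rfloor$ cosines chosen among $M=\lfloor(N-1)/2\rfloor$ Fourier frequencies. This is the estimation of a $k$-sparse vector in $\R^M$ in standard Gaussian noise, whose minimax risk is at least $ck\log(eM/k)$ \cite{BM}.
\end{proof}

Compare this with the bound $Cr\log N$ of Remark~\ref{rem:known}. For a fixed noise order, such as red noise with $p=1$, unknown weights cost only a constant factor in the range of part 3. This holds however close the noise is to a unit root. In the range of part 2, and below the saturation level $N$, they cost a factor of at least $cp/\log^2N$.

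\section{Conclusion}\label{sec:concl}
For $r\ge2$, we determined up to logarithms the minimax weighted risk of low-rank signal estimation in unknown stationary Gaussian autoregressive noise. It is $\min\{N,rp\}$, although the model has only $2r+p+1$ parameters. The upper bound comes from a deterministic inequality that holds for all filters of length $p+1$ at once. For $p\ge2$, estimating the weights and then solving \eqref{eq:wls} cannot give any uniform bound.

The exact logarithmic factor remains open in general, in particular when $p$ is much larger than $r$. Algorithm~\ref{alg} is polynomial, but our operation count for it is far above the cost of an iteration of the method of \cite{ZG}. We have not studied its rounding errors or tested it numerically.

\appendix
\section{Proofs of statements from the paper}
\subsection{Proof of Lemma~\ref{lem:bayes}}\label{app:bayes}
1. The total variation distance between $N(\ts V_j,\bS_j)$ and $N(\ts S_j,\bS_j)$ is at most $\frac12\|\ts V_j-\ts S_j\|_{\W_j}$. Conditioning on $\ts V_j$, we get
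\[
\E\min\{\|\hS(\X)-\ts S_j\|^2_{\W_j},\,20JR\}\le R+10JR\sqrt{\theta_j}\le2R .
\]
By Markov's inequality, the average over $j$ of these truncated losses is less than $20R$ with probability at least $0.9$. On this event none of them is truncated.

2. Write $\cR=\cR(N,r,p)$. Restricting the problem to white noise and one $r$-dimensional space $\cZ(\mb a)$ shows that $\cR\ge r$. We may therefore assume that $D\ge100r$.

Put $\bm\mu_j=\E(\ts V_j\mid\X)=\X-\bS_j\W_0\X$. As an estimate of $\ts V_j$, the conditional mean is at least as accurate as the $\W_j$-orthogonal projection of $\X$ onto $\cZ_j$. Hence
\begin{equation}\label{eq:post}
N-\tr(\W_0\bS_j)=\E\|\ts V_j-\bm\mu_j\|^2_{\W_j}\le r+\theta_j\le2r,
\end{equation}
and $\E\|\ts S_j-\bm\mu_j\|^2_{\W_j}\le6r$. Apply part 1 to an estimator with worst-case risk at most $2\cR$. With probability at least $0.8$,
\begin{equation}\label{eq:avg}
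J^{-1}\sum_j\|\hS(\X)-\bm\mu_j\|^2_{\W_j}\le80\cR+120r\le200\cR .
\end{equation}
Put $\overline\bS=J^{-1}\sum_{j\ge1}\bS_j$. The minimum of the left side of \eqref{eq:avg} over all values of $\hS(\X)$ is
\[
Q=(\W_0\X)^{\rm T}\big(\overline\bS-\bW^{-1}\big)(\W_0\X).
\]
Since $0\preceq\overline\bS-\bW^{-1}\preceq\bS_0$, the variable $Q$ is a combination of independent $\chi_1^2$ variables with coefficients in $[0,1]$. Its variance is at most $2\E Q$.

All eigenvalues of $\W_0^{-1/2}\bW\W_0^{-1/2}$ are at least $1$, and $D$ of them are at least $2$. Thus $\tr(\W_0\bW^{-1})\le N-D/2$. Together with \eqref{eq:post}, this gives $\E Q\ge D/2-2r\ge0.48D\ge48$. By Chebyshev's inequality, $Q\ge0.24D$ with probability at least $5/6$. This event meets the event \eqref{eq:avg}, so $200\cR\ge0.24D$.\qed

\subsection{Proofs of Theorems~\ref{th:lower} and \ref{th:proper}}\label{app:lower}
\paragraph{The family of spectra.}
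Take positive integers $J,t,k$ with $Jt\le p$, and numbers $\eta,\gamma>0$. For $1\le j\le J$ put $\omega_j=2\pi j/J$ and
\begin{gather*}
\Phi(x)=\Big(\frac{\sin(Jx/2)}{J\sin(x/2)}\Big)^{2t}\le1,\qquad w_0(\omega)=\sin^{2t}(J\omega/2)+\eta,\\
w_j(\omega)=w_0(\omega)+\gamma\Phi(\omega-\omega_j)+\gamma\Phi(\omega+\omega_j).
\end{gather*}
The $w_j$ are positive even trigonometric polynomials of degree $Jt$. By \eqref{eq:spec}, they define matrices $\bS_j\preceq\bS_0$ in $\mathcal A_p$. Let $\cZ_j$ be spanned by the series $n^l\cos n\omega_j$ and $n^l\sin n\omega_j$, $0\le l<k$. This space is governed by a GLRR of order $2k$, or of order $k$ if $\omega_j\in\{\pi,2\pi\}$.

Let $d_j(\omega)$ be the $\W_j$-distance from $\mb u_\omega$ to the complexification of $\cZ_j$. It is an even function, and
\[
\theta_j=\int_{-\pi}^\pi\frac{d_j^2}{w_j}\,\frac{w_j-w_0}{w_0}\,\frac{d\omega}{2\pi},\qquad\int_{-\pi}^\pi\frac{\|\mb u_\omega\|^2_{\W_j}}{w_j}\,\frac{d\omega}{2\pi}=\tr(\W_j\bS_j)=N .
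\]
Let $0<\delta\le1$. If $\omega$ is at circular distance at least $\delta$ from both $\pm\omega_j$, then $(w_j-w_0)/w_0\le2\gamma(\pi/(J\delta))^{2t}$. On the remaining set, the first integrand is at most $d_j^2/\eta$. Hence
\begin{equation}\label{eq:split}
\theta_j\le2N\gamma\Big(\frac\pi{J\delta}\Big)^{2t}+\frac\delta\eta\max_{|x|\le\delta}d_j(\omega_j+x)^2 .
\end{equation}

\paragraph{Simple peaks: the bound $cp$.}
Take $t=k=1$, $\gamma=\lambda^2\eta$ and $\delta=\eta^{2/5}$. Let $\eta\to0$ with $N$, $J$ and $\lambda$ fixed. Eventually $\|\W_j\|\le\max w_j\le2$, so $d_j(\omega_j+x)^2\le2N^3x^2$. Both terms of \eqref{eq:split} are $O(\eta^{1/5})$. Thus \eqref{eq:theta} holds for small $\eta$.

Let $I$ consist of $J$ consecutive indices. The variance of $\sum_{n\in I}\epsilon_ne^{-\ii n\omega_j}$ under $\bS_j$ is
\[
J^2\int_{-\pi}^\pi\frac{\Phi(\omega-\omega_j)}{w_j(\omega)}\frac{d\omega}{2\pi}\le J^2\int_{-\pi}^\pi\frac{1}{J^2\sin^2(x/2)+\gamma}\frac{dx}{2\pi}\le\frac J{\sqrt\gamma}.
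\]
By the Cauchy--Schwarz inequality, $|\sum_{n\in I}y_ne^{-\ii n\omega_j}|^2\le J\gamma^{-1/2}\|\Y\|^2_{\W_j}$. Averaging over $j$ and using Parseval's identity, we get
\begin{equation}\label{eq:barW}
\|\Y\|^2_{\bW}\ge(\lambda/J)\sqrt\eta\,\|\Y_I\|^2\qquad\text{for all }\Y\in\R^N .
\end{equation}
On the other hand, $w_0=|1-\varrho e^{\ii J\omega}|^2/(4\varrho)$, where $\varrho\in(0,1)$ solves $(1-\varrho)^2=4\varrho\eta$. So $\bS_0$ describes $J$ interleaved independent autoregressions of order one. Each has coefficient $\varrho$, innovation variance $4\varrho$ and variance $(\eta+\eta^2)^{-1/2}$. For a $J$-periodic series, \eqref{eq:norm} gives
\[
\|\Y\|^2_{\W_0}=(\sqrt\eta+O(\eta))\|\Y_I\|^2 .
\]
Now let $r\ge2$, $J=p$ and $\lambda=3J$. For small $\eta$, part 2 of Lemma~\ref{lem:bayes} applies to the space of $J$-periodic series. Hence $\cR(N,r,p)\ge cp$.

\paragraph{Sharp peaks: the end of the proof of Theorem~\ref{th:lower}.}
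Put $t=\lceil\log N\rceil$ and $k=\lfloor r/2\rfloor$. We already know that $\cR\ge c(r+p)$. We may therefore assume that $p\ge t$ and $k\ge C_1t$, with a large absolute constant $C_1$; otherwise $rp/\log N\le C(r+p)$. In particular, $N$ is large. Choose
\[
\delta=\frac k{20N},\qquad\delta'=\frac\delta{100},\qquad J=\Big\lfloor\min\Big\{\frac pt,\frac1\delta\Big\}\Big\rfloor,\qquad\eta=(J\delta')^{2t},\qquad\gamma=2^{t+1}J\eta .
\]
The first term in \eqref{eq:split} equals $4NJ(2\pi^2/10^4)^t\le4N^2e^{-6t}\le4N^{-4}$.

For the second term, note that $\eta$ and $2\gamma$ are at most $(J\delta)^{2t}$. Hence, for all real $x$,
\[
w_j(\omega_j+x)\le3\big(J\max\{|x|,\delta\}\big)^{2t}.
\]
Consider the vector function
\[
\mb f(x)=\W_j^{1/2}\mb u_{\omega_j+x}\Big(\frac{\sin(x/\delta)}{x/\delta}\Big)^{t+1}.
\]
It satisfies
\[
\|\mb f(x)\|^2\le3(J\delta)^{2t}\min\{1,\delta^2/x^2\}\,\frac{\|\mb u_{\omega_j+x}\|^2_{\W_j}}{w_j(\omega_j+x)} .
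\]
The last fraction has integral $2\pi N$ over each period, so $\int_\R\|\mb f\|^2\le CN(J\delta)^{2t}$. The Fourier transform of $\mb f$ is supported in $[-\tau,\tau]$, where $\tau=N+(t+1)/\delta\le2N$. Fourier inversion and the Cauchy--Schwarz inequality give
\[
\sup_x\|\mb f^{(k)}(x)\|\le CN(J\delta)^t(2N)^k .
\]
The Taylor polynomial of $\mb f$ of degree $k-1$ at zero takes values in the complexification of $\W_j^{1/2}\cZ_j$. Also $(2N\delta)^k/k!\le(e/10)^k\le e^{-k}$. Therefore
\[
d_j(\omega_j+x)\le CN(2J\delta)^te^{-k}\qquad\text{for }|x|\le\delta .
\]
The second term in \eqref{eq:split} is at most $CN^2\,200^{2t}e^{-2k}$, which is at most $N^{-4}$ if $C_1$ is large. This proves \eqref{eq:theta}.

It remains to find the space required in part 2 of Lemma~\ref{lem:bayes}. On the arc $|\omega-\omega_j|\le\delta'$ we have $w_0\le2\eta$ and $\Phi(\omega-\omega_j)\ge2^{-t}$. On this arc, therefore,
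\[
J^{-1}\sum_{l=1}^Jw_l\ge w_0+2^{-t}\gamma/J\ge2w_0 .
\]
The $J$ arcs are disjoint, and their union is symmetric under $\omega\mapsto-\omega$. They contain at least $J(N\delta'/\pi-1)$ Fourier frequencies. Take the real series whose Fourier transforms are supported on these frequencies and which belong to $\cV_{N,Jt}$. By \eqref{eq:diag}, used with order $Jt$, they satisfy $\|\Y\|^2_{\bW}\ge2\|\Y\|^2_{\W_0}$. They form a space of dimension at least
\[
J\Big(\frac k{2000\pi}-1-2t\Big)\ge cJk\ge c\min\Big\{N,\frac{rp}{\log N}\Big\}.
\]
Lemma~\ref{lem:bayes} completes the proof.\qed

\paragraph{Proof of Theorem~\ref{th:proper}.}
Suppose that $\hS$ has values in $\D r$ and worst-case risk $R<\infty$. Use the simple peaks with $J=2$. The spaces $\cZ_1$ and $\cZ_2$ are spanned by $(-1)^n$ and by $1$, so their elements have rank at most one. Let $\ts S^\circ$ have entries $\sum_{l=2}^rl^n$; its rank is $r-1$. The estimator
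\[
\X\mapsto\hS(\X+\eta^{-1/4}\ts S^\circ)-\eta^{-1/4}\ts S^\circ
\]
satisfies the assumption of part 1 of Lemma~\ref{lem:bayes}. Also $\E\|\X-\ts S_j\|^2_{\W_j}\le N+1$. Hence, for small $\eta$ and with probability at least $0.8$, the squared $\bW$-distance from $\X+\eta^{-1/4}\ts S^\circ$ to $\D r$ is at most $C(R+N)$. On this event, \eqref{eq:barW} gives
\[
\mathrm{dist}^2\big(\eta^{1/4}\X+\ts S^\circ,\ \D r\big)\le CN(R+N)/\lambda .
\]
As $\eta\to0$, the series $\eta^{1/4}\X$ converges in law to $(\xi_1+\xi_2(-1)^n)_n$ with independent nondegenerate Gaussian $\xi_1,\xi_2$. Let first $\eta\to0$ and then $\lambda\to\infty$. Since $\D r$ is closed, the series $\xi_1+\xi_2(-1)^n+\sum_{l=2}^rl^n$ lies in $\D r$ with probability at least $0.8$. But almost surely it is a sum of $r+1$ distinct exponentials with nonzero coefficients. As $N\ge2r+1$, its trajectory matrix with $r+1$ rows has full row rank. This is a contradiction.\qed

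\subsection{Proof of Theorem~\ref{th:refined}}\label{app:refined}
We need an inequality of Remez type in which the exceptional set depends only on the denominator. Classical inequalities of this kind can be found in \cite{BE}. A subset of the circle is called symmetric if it is invariant under complex conjugation.

\begin{lemma}\label{lem:remez}
Let $\mathcal P$ be the set of real polynomials of degree at most $p$ with no roots on the unit circle. Let $\phi_0\in\mathcal P$, $B>1$ and $0<\mu\le c_0$, where $c_0$ is a small absolute constant. There is a symmetric union $E$ of at most $2p$ arcs, with $\mes E\le Cp\mu/\log B$, which has the following property. If $\phi_1\in\mathcal P$ and $\mes\{|\phi_1|>|\phi_0|\}\le\mu$, then $|\phi_1|\le B|\phi_0|$ on the circle outside $E$.
\end{lemma}
\begin{proof}
After reflecting roots, we may assume that $\phi_0$ and $\phi_1$ have no roots in the closed disc. Let $\varrho=1-\delta$ with $\delta=C_2\mu\le1/2$, and let $P$ be the Poisson kernel at radius $\varrho$. For $|x|\le\pi$, it is comparable to $\delta/(\delta^2+x^2)$. Hence $P(x-y)P(y-v)\le C\delta^{-1}P(x-v)$. If $C_2$ is large, it follows that
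\begin{equation}\label{eq:3P}
P*\big(1_A\,(P*f)\big)\le\tfrac12P*f\qquad\text{whenever }f\ge0\text{ and }\mes A\le\mu .
\end{equation}
For $|a|\le1$ we have $|1-\varrho a|^2-\varrho|1-a|^2=(1-\varrho)(1-\varrho|a|^2)\ge0$. Therefore, on the circle,
\[
U_i(z):=\log\Big|\frac{\phi_i(\varrho z)}{\phi_i(z)}\Big|+\frac p2\log\frac1\varrho\ge0,\qquad i=0,1.
\]
The mean of $U_i$ is $\frac p2\log\frac1\varrho\le p\delta$.

Put $f=\log|\phi_1/\phi_0|$ and $A=\{f>0\}$. By harmonicity, $f=P*f+U_0-U_1\le P*f_+ +U_0$. Thus $f_+\le1_A(P*f_+)+U_0$. Convolving with $P$ and using \eqref{eq:3P} gives $P*f_+\le2P*U_0$. Hence $f\le U_0+2P*U_0$.

Take $E=\{U_0+2P*U_0>\log B\}$. Markov's inequality gives $\mes E\le3p\delta/\log B$. The set $E$ is defined by
\[
|\phi_0(\varrho^2z)|^4-B^2\varrho^{3p}|\phi_0(z)|^2|\phi_0(\varrho z)|^2>0,
\]
and the left side is an even trigonometric polynomial of degree at most $2p$.
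\end{proof}

We turn to the theorem. Put
\[
q=2r+5p,\qquad\kappa=q\log N,\qquad B=120\,p^{1/8}.
\]
Since $\cR\le N$, we may assume that $\kappa/N$ is smaller than a suitable absolute constant. Then $N$ is large, $q<N/2$ and $B\le N$.

Series are identified with functions on the grid, as in Section~\ref{sec:circ}. Let $\mathcal E$ be the family of symmetric subsets of the grid cut out by at most $2p$ arcs. It has at most $N^{Cp}$ members. For $A\in\mathcal E$ put $\|\Y\|_A^2=\sum_{z\in A}|\Y(z)|^2$. This is the squared norm of the orthogonal projection of $\Y$ onto a real space of dimension $|A|$.

\paragraph{Step 1: typical vectors.}
For $\be\in\R^N$, let $\vartheta(\be)$ be the least $\vartheta\ge1$ such that
\begin{equation}\label{eq:T1}
\langle\be,\mb v\rangle^2\le\vartheta\kappa\|\mb v\|^2\quad(\mb v\in\D q),\qquad\|\be\|_A^2\le\vartheta(|A|+\kappa)\quad(A\in\mathcal E).
\end{equation}
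Let $\be$ be standard normal. Lemma~\ref{lem:net}, the Gaussian and $\chi^2$ tail bounds and a union bound give $\mathbb P\{\vartheta(\be)>x\}\le e^{-c\kappa x}$ for $x\ge C$. In particular, $\E\vartheta(\be)^2\le C$.

Call $\be$ \emph{typical} if $\vartheta(\be)\le C_3$ and
\begin{equation}\label{eq:T2}
\|\be-\mb v\|_A^2\ge|A|/B\qquad\text{for all }\mb v\in\D q\text{ and all }A\in\mathcal E\text{ with }|A|\ge C_3\kappa/\log B .
\end{equation}
Suppose that $\|\be\|\le N$ and that \eqref{eq:T2} fails for some $A$ and $\mb v$. Then $\|\mb v\|_A\le2N$. By Lemma~\ref{lem:net}, the projection of $\be$ lies in one of $N^{Cq}$ fixed balls of radius $2(|A|/B)^{1/2}$ in a space of dimension $|A|$. Bounding the Gaussian density by its maximum, we see that each ball has probability at most $(4e/B)^{|A|/2}\le B^{-|A|/4}$. Summing over the balls and the sets $A$ shows that, for large $C_3$, a standard normal vector is typical with probability at least $1-N^{-2}$.

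\paragraph{Step 2: the preliminary residual.}
Call $(\bb,\Y)$ \emph{admissible} if $\bb$ is a whitening filter, $\Y\in\D{r+p}$, and $\mb C(\bb)(\X-\Y)$ is typical. If there is no admissible pair, put $\widetilde{\ts R}=\mb 0$.

Otherwise choose an admissible pair $(\bb_0,\Y_0)$, and put $\phi_0=g_{\bb_0}$ and $\be_0=\phi_0(\X-\Y_0)$. Apply Lemma~\ref{lem:remez} to $\phi_0$ with $\mu=C_4\kappa/(N\log B)$, where the absolute constant $C_4$ is fixed in Step 4. Let $E\in\mathcal E$ be the set of grid points in the resulting arcs. Then
\begin{equation}\label{eq:E}
|E|\le Cp\kappa/\log^2B+2p .
\end{equation}
Define $\widetilde{\ts R}(z)=0$ on $E$ and $\widetilde{\ts R}(z)=\X(z)-\Y_0(z)$ on the rest of the grid.

For the analysis, let $\bb_1$ be the true whitening filter and $\phi_1=g_{\bb_1}$. Append $p$ independent standard normal entries to $\bb_1\star\bm\epsilon$, and call the resulting standard normal vector $\be_1$. Put $\Y_1=\X-\mb C(\bb_1)^{-1}\be_1$. Then $\bb_1\star(\Y_1-\ts S)=\mb 0$, so $\Y_1\in\D{r+p}$. Thus an admissible pair exists whenever $\be_1$ is typical.

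In Steps 3 and 4 we assume only that an admissible pair exists. Write $\vartheta=\vartheta(\be_1)$ and
\[
\Delta=\Y_1-\Y_0=\be_0/\phi_0-\be_1/\phi_1\in\D{2r+2p}.
\]

\paragraph{Step 3: a bound on $\Delta$.}
Put $w=(|\phi_0|^{-2}+|\phi_1|^{-2})^{-1}$ and $h^2=\sum_zw|\Delta|^2$. Let $\mb v_i=w\Delta/\overline{\phi_i}$. On the circle, $w/\overline{\phi_i}$ is a ratio of real polynomials of degree at most $3p$ with nonvanishing denominator. Hence $\mb v_i\in\D q$ by \eqref{eq:mult}. Also $\|\mb v_i\|\le h$, because $w\le|\phi_i|^2$. Since $h^2=\langle\be_0,\mb v_0\rangle-\langle\be_1,\mb v_1\rangle$, the first inequality in \eqref{eq:T1} gives
\begin{equation}\label{eq:h}
h^2\le C\vartheta\kappa .
\end{equation}

\paragraph{Step 4: a bound on $\phi_1/\phi_0$.}
The subset of the circle where $|\phi_1|>B\sqrt\vartheta\,|\phi_0|$ is a symmetric union of at most $p$ arcs. Let $A$ be the set of its grid points. We have $\be_0-\phi_0\Delta=\be_1\phi_0/\phi_1$ and $\phi_0\Delta\in\D q$. By \eqref{eq:T1},
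\[
\|\be_0-\phi_0\Delta\|_A^2\le(|A|+\kappa)/B^2 .
\]
The vector $\be_0$ satisfies \eqref{eq:T2}. So either $|A|<C_3\kappa/\log B$ or $|A|\le\kappa/(B-1)$. The arcs have total measure at most $(|A|+p)/N$. As $p\le\kappa/\log B$, this is at most $\mu$ for $C_4=C_3+2$. Lemma~\ref{lem:remez}, applied to $\phi_1/(B\sqrt\vartheta)$, now gives
\begin{equation}\label{eq:ratio}
|\phi_1/\phi_0|^2\le B^4\vartheta\qquad\text{at the grid points outside }E .
\end{equation}

\paragraph{Step 5: the risk.}
We have $|\phi_1|^2=w(1+|\phi_1/\phi_0|^2)$. If an admissible pair exists, then \eqref{eq:T1} and \eqref{eq:E}--\eqref{eq:ratio} yield
\[
\|\phi_1\widetilde{\ts R}-\be_1\|^2=\|\be_1\|_E^2+\sum_{z\notin E}|\phi_1\Delta|^2\le\vartheta(|E|+\kappa)+(1+B^4\vartheta)h^2\le\frac{C\vartheta^2p\kappa}{\log^2(2p)} .
\]
If none exists, the left side equals $\|\be_1\|^2$. That event has probability at most $N^{-2}$, so it contributes $O(1)$ to the mean. Keeping only the first $N-p$ entries in the time domain, we obtain
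\begin{equation}\label{eq:prelim}
\E\|\bb_1\star(\widetilde{\ts R}-\bm\epsilon)\|^2\le Cp\kappa/\log^2(2p).
\end{equation}

It remains to correct the ends of the series. Apply Lemma~\ref{lem:hank} with $\mb Z_s=(\alpha_s/L_s)^{1/2}T_{L_s+p}(\widetilde{\ts R}_{I_s^+})$. It gives $\ts R\in\cV_{N,p}$, depending only on $\X$, such that $\|\bb\star(\ts R-\widetilde{\ts R})\|\le\cN_{2p}(\bb\star\widetilde{\ts R})$ for all $\bb$. Hence
\[
\|\bb_1\star(\ts R-\bm\epsilon)\|\le2\|\bb_1\star(\widetilde{\ts R}-\bm\epsilon)\|+\cN_{2p}(\bb_1\star\bm\epsilon).
\]
By \eqref{eq:norm}, \eqref{eq:prelim} and Lemma~\ref{lem:scales}, the estimator $\hS=\X-\ts R$ has risk at most $p+Cp\kappa/\log^2(2p)+Cp\log^2N$.\qed

\section{Details of the algorithm}\label{app:alg}
We prove the computational part of Theorem~\ref{th:universal}. By scaling, assume that $\|\X\|=1$. Let $0<\varepsilon<1$.

\paragraph{Step 1 of Algorithm~\ref{alg}.}
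We need a matrix satisfying \eqref{eq:stat}. Start from $\bO=\mb I$. Since $\|\mb H_j\|_{\rm F}\le1$, we have $F(\mb I)\le2(p+1)$, while $F\ge-3m\log(3r/\varepsilon)$ everywhere.

If \eqref{eq:stat} fails, then $\bO^{1/2}(\mb G+\varepsilon\mb I)\bO^{1/2}$ has a unit eigenvector $\mb v$ whose eigenvalue $\lambda$ satisfies $|\lambda-3r|>r$. Put $\mb c=\bO^{1/2}\mb v$ and $\mb D=\mb H(\mb c)^{\rm T}\mb H(\mb c)\preceq\mb M$. For $|\tau|\le1/2$,
\begin{equation}\label{eq:der}
\frac d{d\tau}F(\bO+\tau\mb c\mb c^{\rm T})=\tr\big(u(\mb M+\tau\mb D)\mb D\big)+\varepsilon\|\mb c\|^2-\frac{3r}{1+\tau}.
\end{equation}
At $\tau=0$ this equals $\lambda-3r$.

Let $(\lambda_i,\mb x_i)$ and $(\mu_j,\mb y_j)$ be orthonormal eigensystems of $\mb M+\tau\mb D$ and $\mb M$. Then $(\lambda_i-\mu_j)\mb x_i^{\rm T}\mb y_j=\tau\mb x_i^{\rm T}\mb D\mb y_j$. Moreover, $|u(x)-u(y)|\le|x^{-1}-y^{-1}|$ for $x,y>0$. Since $\mb D\preceq\mb M\preceq2(\mb M+\tau\mb D)$, the matrix $\mb D$ vanishes on both kernels, and
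\[
\big|\tr\big((u(\mb M+\tau\mb D)-u(\mb M))\mb D\big)\big|\le|\tau|\sum_{\lambda_i,\mu_j>0}\frac{(\mb x_i^{\rm T}\mb D\mb y_j)^2}{\lambda_i\mu_j}\le2N^2|\tau| .
\]
Thus \eqref{eq:der} differs from $\lambda-3r$ by at most $(2N^2+6r)|\tau|$. A step with $|\tau|=1/(4N^2+12r)$ and the sign of $3r-\lambda$ decreases $F$ by at least $|\tau|/2$. Therefore \eqref{eq:stat} holds after $O(N^4\log(N/\varepsilon))$ steps.

\paragraph{Step 3 of Algorithm~\ref{alg}.}
Taking $\bb=(1,0,\dots,0)^{\rm T}$ in \eqref{eq:Q} shows that every solution of $\mb Q\preceq0$ has $\|\ts R\|\le2$. We therefore minimize $\lambda_{\max}(\mb Q)$ over this ball in $\cV_{N,p}$ and over the admissible $\bm\Lambda$. This is an explicit convex body whose dimension and ratio of outer to inner radius are polynomial in $N$. The objective is convex, its Lipschitz constant on the body is polynomial in $N$, and a leading eigenvector of $\mb Q$ gives a subgradient. The ellipsoid method \cite{GLS} finds a point with $\mb Q\preceq\varepsilon\mb I$ in $\mathrm{poly}(N,\log(1/\varepsilon))$ steps.

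In the proof of \eqref{eq:universal}, the two approximations add at most $C\sqrt{\varepsilon\log N}\,\|\bb\|$ to the right side. It remains to take $\varepsilon=c\zeta^2/\log N$.\qed

\end{document}
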